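# A Short Proof of Counterfactual Identifiability in Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Bayesian network (CBN) says how likely each outcome of an intervention is, but not how the outcomes of different interventions are related. Galhotra and Halpern showed that if the rows of the conditional probability tables act independently, then every formula involving interventions has a unique probability, which can be computed from observational data. We prove both claims in a few lines, by summing over the states that the interventions in the formula could produce. The argument uses no normal form and no induction on formulas, and it yields their complexity bound. We also derive their expressions for the probabilities of necessity and sufficiency, and determine the dags for which those expressions are valid.

## 1 Introduction

Many causal questions compare what happened with what would have happened. A doctor may ask whether an untreated patient who did not recover would have recovered with treatment. A functional causal model gives such a statement a probability. A causal Bayesian network (CBN) by itself does not, because its conditional probability tables (cpts) do not relate the patient's two responses. In general, only bounds are available (Balke and Pearl 1994; Pearl 2000).

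Galhotra and Halpern (2024), GH from now on, assume that the responses of all variables to all settings of their parents are mutually independent. Their main result is that every formula then has a unique probability (their Theorem 3.7), and that this probability can be computed from probabilities that involve no interventions (their Theorems 5.3 and 5.4).

Their proof has two stages. The first uses *complete combinations of conditional events* (ccces), which list the response of every variable to every setting of its parents. Inductions on variables and on formulas show that a ccce determines the truth of every formula. This gives uniqueness and, as GH note, an observational expression, but one that can have doubly exponentially many terms. The second stage obtains a smaller expression. It rewrites the formula as a disjunction of mutually exclusive conjunctions, removes redundant interventions, separates descendants of the intervened variables from non-descendants, and then has to discard duplicate and infeasible conjuncts.

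We replace both stages by one step. Choose a complete state for each intervention in the formula. The interventions produce these states exactly when the states satisfy the structural equations. Each equation to be checked is a single conditional event, so the probability of the choice is a product of cpt entries. Summing over the choices that make the formula true proves the theorem.

The ingredients have a history. Using one copy of the variables for each intervention goes back to the twin networks of Balke and Pearl (1994); see also Shpitser and Pearl (2007). For one intervention, our product is the usual truncated factorization (Pearl 2000). The closest earlier tool is the ancestral set factorization of Correa, Lee, and Bareinboim (2021, Theorem 2). It rewrites an assignment to an ancestrally closed set of counterfactual variables in terms of responses to parents, by applying composition and exclusion restrictions in reverse topological order. Equivalence (4) below is the same idea for complete states, where it is just the definition of a solution. Beckers (2025a) gives a related semantics that preserves the responses seen in the actual world, and Beckers (2025b) connects it to that of GH. Our contribution is the shorter proof, which relies on none of these results.

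Two of GH's statements need a qualification. Observational data cannot reveal a cpt row whose parent setting never occurs, as GH point out in their Section 3.4. We show that our expression is correct whenever the data determine the answer at all. Also, their special expressions for the probabilities of necessity and sufficiency (their Theorem 5.2(a),(b)) are false for some dags. We prove them for all the other dags.

Section 2 fixes the definitions. Section 3 proves the main theorem, and Section 4 treats necessity and sufficiency.

## 2 CBNs, Causal Models, and Formulas

We work in GH's setting. A *CBN* $M$ has a finite set $\mathcal U\cup\mathcal V$ of exogenous and endogenous variables, each with a finite range. The variables are the nodes of a dag in which the exogenous variables are roots. A *state* $w$ assigns a value $w(X)$ to every $X\in\mathcal U\cup\mathcal V$.

A *row* is a pair $(X,a)$, where $a$ is a setting of the parents $Pa(X)$. A root has one row, with $a$ empty. A *conditional event* $e=(X=x\mid a)$ consists of a row and a value of $X$. The cpts give each conditional event a number $P(e)$, and the numbers in each row form a probability distribution.

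A *simple formula* is a Boolean combination of formulas $X=x$, so it is true or false in each state. An *intervention* $I$ assigns values to a possibly empty set $\mathrm{dom}(I)\subseteq\mathcal U\cup\mathcal V$. The language $\mathcal L^+$ consists of the Boolean combinations of formulas $[I]\psi$ with $\psi$ simple. We identify $[\emptyset]\psi$ with $\psi$.

A *causal model of the same type as $M$* has the variables of $M$, an arbitrary set $\mathcal U'$ of further exogenous variables, and an equation $X=F_X(Pa(X),\mathcal U')$ for each $X\in\mathcal V$. It also has a probability $\Pr$ on *contexts*, the settings $(u,u')$ of $\mathcal U\cup\mathcal U'$. Given a context, write $f_X(a)=F_X(a,u')$ for $X\in\mathcal V$. For $X\in\mathcal U$, let $f_X$ be the constant $u(X)$. Thus each row $(X,a)$ gives a random variable $f_X(a)$.

In each context, an intervention $I$ results in the unique state $w$ satisfying

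$$
w(X)=\begin{cases} I(X) & \text{if } X\in \mathrm{dom}(I),\\ f_X\bigl(w(Pa(X))\bigr) & \text{otherwise.}\end{cases}\tag{1}
$$

There is exactly one such state because the equations can be solved in topological order. We call it $W_I$. By definition, $[I]\psi$ is true if $\psi$ is true in $W_I$. The state $W_\emptyset$ is the *actual state*, and its distribution is the *observational distribution*.

The conditional event $(X=x\mid a)$ *holds* if $[Pa(X)\gets a](X=x)$ is true. By (1), this means that $f_X(a)=x$. The causal model is *i-compatible* with $M$ if each conditional event $e$ holds with probability $P(e)$ and the random variables $f_X(a)$ are mutually independent (GH, Sections 3.2 and 3.3).

Such models exist, by the response-function construction of Balke and Pearl (1994). For each row $(X,a)$ with $X\in\mathcal V$, put a variable in $\mathcal U'$ and let $F_X(a,u')$ be its value. Then make all exogenous variables independent, each distributed according to its row.

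## 3 Determining the probability of a formula

### 3.1 Scenarios and their weights

For a set $E$ of conditional events, let $\pi(E)=0$ if $E$ contains two different events from the same row, and let $\pi(E)=\prod_{e\in E}P(e)$ otherwise. Different events from one row are disjoint, and events from distinct rows are independent. So in every i-compatible model,

$$
\Pr(\text{all events in } E \text{ hold})=\pi(E).\tag{2}
$$

For a state $w$ and an intervention $I$, let

$$
E_I(w)=\bigl\{\,\bigl(X=w(X)\mid w(Pa(X))\bigr) : X\notin \mathrm{dom}(I)\,\bigr\}.
$$

**Definition 3.1.** Let $I_1,\dots,I_k$ be the distinct interventions in $\varphi\in\mathcal L^+$, including the empty one if it occurs. A *scenario for $\varphi$* is a tuple $\vec w=(w_1,\dots,w_k)$ of states such that

- each $w_j$ agrees with $I_j$ on $\mathrm{dom}(I_j)$, and
- $\varphi$ is true when each subformula $[I_j]\psi$ is given the truth value of $\psi$ in $w_j$.

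We write $E(\vec w)=E_{I_1}(w_1)\cup\dots\cup E_{I_k}(w_k)$, and call $\pi(E(\vec w))$ the *weight* of $\vec w$.

Scenarios and weights are defined from $\varphi$ and $M$ alone, with no reference to a causal model.

**Example 3.2.** Take the dag $U\to X\to Y$ with binary variables, and let $\varphi$ be $X=0\land Y=0\land[X\gets1](Y=1)$. A scenario consists of states $w_1=(i,0,0)$ and $w_2=(j,1,1)$. Its conditional events are

$$
U=i,\quad (X=0\mid U=i),\quad (Y=0\mid X=0),\quad U=j,\quad (Y=1\mid X=1).
$$

If $i\ne j$, the weight is 0. If $i=j$, the first and fourth events coincide and contribute one factor. The total weight is

$$
\sum_i P(U=i)\,P(X=0\mid U=i)\,P(Y=0\mid X=0)\,P(Y=1\mid X=1),
$$

which is the probability found in GH's Example 3.2.

### 3.2 Proving the main theorem

**Theorem 3.3.** *Let $M$ be a CBN and let $\varphi\in\mathcal L^+$.*

*(a) In every causal model i-compatible with $M$,*

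$$
\Pr(\varphi)=\sum_{\vec w\text{ a scenario for }\varphi}\pi(E(\vec w)).\tag{3}
$$

*In particular, all these models give $\varphi$ the same probability, denoted $\Pr_M(\varphi)$.*

*(b) Each cpt entry $P(X=x\mid a)$, and hence each factor in (3), equals the intervention-free probability $\Pr_M(X=x\mid Pa(X)=a)$ whenever the latter is defined.*

**Proof:** (a) Let $w$ be a state that agrees with $I$. Then $w$ satisfies the first line of (1), and the second line says precisely that the events in $E_I(w)$ hold. Since $W_I$ is the only solution of (1),

$$
W_I=w\quad\text{iff}\quad\text{all events in } E_I(w) \text{ hold}.\tag{4}
$$

So, for a scenario $\vec w$, we have $(W_{I_1},\dots,W_{I_k})=\vec w$ iff all events in $E(\vec w)$ hold. By (2), this has probability $\pi(E(\vec w))$. By the definition of truth, $\varphi$ is true iff $(W_{I_1},\dots,W_{I_k})$ is a scenario for $\varphi$. Summing over the scenarios gives (3).

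(b) Solving (1) in topological order gives the actual values of $Pa(X)$ without using $f_X$. The event $Pa(X)=a$ is therefore independent of $f_X(a)$. On this event, $X=f_X(a)$. Hence

$$
\Pr(X=x\mid Pa(X)=a)=\Pr(f_X(a)=x)=P(X=x\mid a).\qquad\blacksquare
$$

Part (a) gives GH's Theorem 3.7. Parts (a) and (b) together give their Theorem 5.3 and its special case, Theorem 5.4. A conditional query $\Pr_M(\varphi\mid\varphi')$ is a ratio of two sums of the form (3).

### 3.3 Discussion

We first explain why the steps of the original proof are no longer needed. Distinct scenarios are automatically mutually exclusive, so there is no normal form to construct. Duplicate conjuncts disappear because $E(\vec w)$ is a set. A scenario in which an intervention changes a non-descendant, or in which a redundant intervention has an effect, demands two values from some row, and so has weight 0. The proof never has to recognize these cases.

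Second, (3) gives the complexity bound by counting. With $n$ binary variables, it has at most $2^{nk}$ terms, each with at most $nk$ factors, whatever the Boolean structure of $\varphi$. GH consider a disjunction of $m$ mutually exclusive conjunctions, each with at most $r\ge1$ conjuncts that involve an intervention. Applying (3) to each disjunct, with $k\le r+1$, uses at most $mn(r+1)2^{n(r+1)}$ factors. This is the bound $O(m(nr+1)2^{n(r+1)})$ that they derive. Moreover, the $i$th variable in topological order has at most $2^i$ cpt entries, so fewer than $2^{n+1}$ distinct conditional probabilities are ever needed.

Third, GH remark that the exogenous variables of $M$ may be dependent, with a single cpt for their joint distribution. To cover this case, replace the exogenous factors of $\pi(E)$ by the joint probability of the exogenous events in $E$, which is an observational quantity. Then (2) still holds, and the proof of Theorem 3.3 is unchanged.

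Finally, consider parent settings of probability 0. Equation (3) holds regardless, but the data may not determine its value. If the dag is $X\to Y$ and $X=0$ with probability 1, observations say nothing about $[X\gets1](Y=1)$. Call $\Pr_M(\varphi)$ *identifiable* if $\varphi$ has that probability in every CBN with the same variables, dag, and observational distribution as $M$. Let $\hat M$ be the CBN read off from the observational distribution: its row $(X,a)$ is $\Pr_M(X=\cdot\mid Pa(X)=a)$ if this is defined, and is uniform otherwise.

**Corollary 3.4.** *If $\Pr_M(\varphi)$ is identifiable, then it is given by (3) with the cpts of $\hat M$.*

**Proof:** By (2) and (4), the actual state is $w$ with probability $\pi(E_\emptyset(w))$. If this is positive in $M$, then every parent setting in $w$ has positive probability, so by Theorem 3.3(b) the product is the same in $\hat M$. These states have total probability 1, so $M$ and $\hat M$ have the same observational distribution. Identifiability gives $\Pr_M(\varphi)=\Pr_{\hat M}(\varphi)$. $\blacksquare$

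## 4 Computing the probabilities of necessity and sufficiency

We now turn to three standard counterfactual probabilities (Pearl 2000, Chapter 9).

**Definition 4.1.** Let $X$ and $Y$ be distinct binary variables such that $X=Y=0$ and $X=Y=1$ both have positive probability. The probabilities of *necessity*, of *sufficiency*, and of *necessity and sufficiency* are

$$
\begin{aligned}
\mathrm{PN}&={\Pr}_M\bigl([X\gets0](Y=0)\mid X=1\land Y=1\bigr),\\
\mathrm{PS}&={\Pr}_M\bigl([X\gets1](Y=1)\mid X=0\land Y=0\bigr),\\
\mathrm{PNS}&={\Pr}_M\bigl([X\gets1](Y=1)\land[X\gets0](Y=0)\bigr).
\end{aligned}
$$

The next result is GH's Theorem 5.2, with one hypothesis added to parts (a) and (b). We show afterwards that the hypothesis is necessary. Part (c) is due to Pearl (2000, Lemma 9.2.6).

**Theorem 4.2.** *Let $Y$ be a child of $X$, and let $\vec Z$ be the other parents of $Y$. If no variable in $\vec Z$ is a descendant of $X$, then*

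*(a)* $\ \mathrm{PN}=\sum_z \Pr_M(\vec Z=z\mid X=1\land Y=1)\,P(Y=0\mid X=0,\vec Z=z)$;

*(b)* $\ \mathrm{PS}=\sum_z \Pr_M(\vec Z=z\mid X=0\land Y=0)\,P(Y=1\mid X=1,\vec Z=z)$.

*For every dag,*

*(c)* $\ \mathrm{PNS}=\mathrm{PS}\cdot\Pr_M(X=0\land Y=0)+\mathrm{PN}\cdot\Pr_M(X=1\land Y=1)$.

**Proof:** For (b), let $A_z$ be the event $X=0\land Y=0\land\vec Z=z$. The equations for $\vec Z$ and its ancestors do not involve $X$, so intervening on $X$ leaves $\vec Z$ unchanged. Thus, on $A_z$, the formula $[X\gets1](Y=1)$ is true iff $f_Y(1,z)=1$.

By (4), whether $A_z$ occurs depends only on the events in the sets $E_\emptyset(w)$ with $w(X)=0$. None of these lies in the row $(Y,(1,z))$, so $A_z$ is independent of $f_Y(1,z)$. Hence

$$
\Pr\bigl(A_z\land[X\gets1](Y=1)\bigr)=\Pr(A_z)\,P(Y=1\mid X=1,\vec Z=z).
$$

Summing over $z$ and dividing by $\Pr(X=0\land Y=0)$ gives (b). Exchanging 0 and 1 gives (a).

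For (c), if $X$ has actual value $x$, then $W_\emptyset$ also solves (1) for the intervention $X\gets x$, so $W_{X\gets x}=W_\emptyset$. Splitting on the actual value of $X$, the event that defines PNS is the disjoint union of $X=0\land Y=0\land[X\gets1](Y=1)$ and $X=1\land Y=1\land[X\gets0](Y=0)$. $\blacksquare$

GH state (a) and (b) for every child $Y$ of $X$. Their calculation holds $\vec Z$ at its actual value while intervening on $X$, and this is where the added hypothesis is needed.

**Theorem 4.3.** *Fix a dag on binary variables in which $Y$ is a child of $X$ and some other parent of $Y$ is a descendant of $X$. There are strictly positive cpts for which the equalities in Theorem 4.2(a) and (b) both fail.*

**Proof:** Choose a path $X\to Z_1\to\dots\to Z_l\to Y$ with $l\ge1$. Let each variable after $X$ on the path copy its predecessor. Let every other variable, including $X$, be a fair coin for all settings of its parents. With probability 1, $Y=Z_l=X$, whether or not we intervene on $X$. So $\mathrm{PN}=\mathrm{PS}=1$.

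In the sum in (b), only settings with $Z_l=0$ have positive conditional probability, and for these the cpt entry is 0. That sum is therefore 0, and by symmetry so is the sum in (a).

By (3), both sides of (a) and (b) are ratios of polynomials in the cpt entries, with denominators equal to $1/2$ for these cpts. By continuity, both equalities fail for all sufficiently close cpts, including strictly positive ones. $\blacksquare$

Theorem 3.3 still computes PS for these dags, as it does when $Y$ is not a child of $X$. Given states $w$ and $w'$ and a variable $V$, let

$$
q_V(w,w')=\begin{cases}P\bigl(V=w'(V)\mid w'(Pa(V))\bigr)&\text{if } w'(Pa(V))\ne w(Pa(V)),\\ 1&\text{if } w'(Pa(V))= w(Pa(V))\text{ and } w'(V)=w(V),\\ 0&\text{otherwise.}\end{cases}
$$

The three cases say that the event for $V$ in $E_{X\gets1}(w')$ lies in a new row, repeats an event of $E_\emptyset(w)$, or conflicts with one. Thus (3) gives, for every dag,

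$$
\mathrm{PS}=\sum_{w}{\Pr}_M(W_\emptyset=w\mid X=0\land Y=0)\sum_{w':\,w'(X)=w'(Y)=1}\ \prod_{V\ne X}q_V(w,w').
$$

Exchanging 0 and 1 gives PN. The factors $q_V$ keep the responses seen in the actual state and draw all others afresh, which is the *actualized refinement* of Beckers (2025a).
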